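# Curve Reconstruction with Divergence-Measure Fields: Convergence Rates for the Relaxation to Lebesgue Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The CROC functional reconstructs curves by penalizing the mass of a vector measure and the mass of its divergence. Tsafack, Blanc-Féraud and Aubert showed that, in the plane, its infimum does not change when it is restricted to integrable fields with integrable divergence. We make this equality quantitative, in every dimension $d\ge2$ and for every norm on $\mathbb R^d$, for continuous acquisition kernels that vanish on the boundary.

On any bounded open set, an explicit space of $O(N^d)$ integrable fields reaches the infimum up to a relative error controlled by the modulus of continuity of the kernel at scale $1/N$. If the domain satisfies a uniform exterior ball condition and the kernel is $C^{1,1}$, the error is $O(N^{-2})$, that is, $O(n^{-2/d})$ with $n$ unknowns. This order is optimal in the worst case: for one smooth kernel and a bounded family of data, every $n$-dimensional space of divergence-measure fields has error at least $cn^{-2/d}$ for some datum. On the cube, with the $\ell^1$ norm and a $C^{1,1}$ kernel, a staggered pixel scheme attains the optimal order.

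**Keywords:** inverse problems, curve reconstruction, divergence-measure fields, relaxation, convergence rates.

## 1. Introduction

Filaments in a blurred image can be modeled as vector measures carried by curves. To recover them, Laville, Blanc-Féraud and Aubert [7] proposed the problem

$$\min_{m\in\mathcal V(\mathcal X)}\ T_\lambda(m):=\frac12\|y-\Phi m\|_{\mathcal H}^2+\lambda\big(|m|(\mathcal X)+|\operatorname{div}m|(\mathcal X)\big).\tag{CROC}$$

Here $y$ is the observation, $\Phi$ is the acquisition operator, and $\mathcal V(\mathcal X)$ is the space of finite vector measures on $\mathcal X$ whose divergence is a finite measure. Such measures decompose into curves [11]. For finitely many measurements, some minimizer is a finite combination of curves [7], and an algorithm operating directly on curves is developed in [8].

Tsafack, Blanc-Féraud and Aubert [12] replace $\mathcal V(\mathcal X)$ by the space $\mathcal W(\mathcal X)$ of integrable fields with integrable divergence, where standard convex solvers apply. Let $D_\lambda$ be the restriction of $T_\lambda$ to that space. Their main result [12, Theorem 4.3] is that, for a bounded open set $\mathcal X\subset\mathbb R^2$,

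$$\inf_{\mathcal V(\mathcal X)}T_\lambda=\inf_{\mathcal W(\mathcal X)}D_\lambda.\tag{1}$$

The proof mollifies a minimizer made of finitely many curves lying in $\mathcal X$.

The infimum on the right of (1) need not be attained (Remark 4.6). Its practical value therefore depends on how many degrees of freedom a density needs in order to come close to it. To our knowledge, no such estimate is available for (CROC). Discretizations of vector measures without the divergence term are studied in [1].

For scalar measures, second-order accuracy is familiar. It is obtained with positive polynomial kernels of Jackson type in [4], and through second-order control of a discrete dual certificate in [6]. We borrow both ideas. The additional difficulty here lies at the boundary. A curve can end on $\partial\mathcal X$ without paying for an endpoint, and smoothing at scale $h$ moves its exit point by $h$. The resulting first-order terms have to cancel, for a norm that may be neither smooth nor isotropic.

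### 1.1 Contributions

Throughout, the kernel of $\Phi$ is continuous and vanishes on $\partial\mathcal X$, as in the analysis of [12]. The dimension $d\ge2$ and the norm on $\mathbb R^d$ are arbitrary.

Section 3 introduces spaces $\mathcal W_N(\mathcal X)\subset\mathcal W(\mathcal X)$ of dimension $O(N^d)$, which depend only on $\mathcal X$ and $N$. In Section 4 we prove (Theorem 4.2) that

$$\min_{\mathcal V(\mathcal X)}T_\lambda\ \le\ \min_{\mathcal W_N(\mathcal X)}D_\lambda\ \le\ (1+\varepsilon_N)\min_{\mathcal V(\mathcal X)}T_\lambda,$$

with the following rates.

- On every bounded open set, $\varepsilon_N=O(\omega_\phi(1/N))$, where $\omega_\phi$ is a concave modulus of continuity of the kernel. Letting $N\to\infty$ gives (1).
- If $\mathcal X$ satisfies a uniform exterior ball condition, for instance if it is convex, and the kernel is $C^{1,1}$, then $\varepsilon_N=O(N^{-2})$.

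Neither estimate assumes anything about the structure or uniqueness of minimizers. Theorem 4.4 shows that no choice of linear spaces improves the second rate in the worst case over data, even for a $C^\infty$ kernel. Section 5 obtains the same rate for a pixel scheme on the cube, with the $\ell^1$ norm and a $C^{1,1}$ kernel.

## 2. Preliminaries and Notation

**Notation 2.1.** The set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is nonempty, open and bounded. We fix a norm $|\cdot|$ on $\mathbb R^d$, with dual norm $|\cdot|_*$, and write $|\cdot|_2$ for the Euclidean norm. Balls are open and Euclidean. The letter $C$ denotes constants that depend only on $d$, the norm, $\mathcal X$, and the function $\rho$ fixed in Definition 2.5.

**Definition 2.2 (Spaces of fields).** Divergences are taken in the sense of distributions in $\mathcal X$. We set

$$\mathcal V(\mathcal X)=\{m\in\mathcal M(\mathcal X)^d:\operatorname{div}m\in\mathcal M(\mathcal X)\},\qquad \|m\|_{\mathcal V}=|m|(\mathcal X)+|\operatorname{div}m|(\mathcal X),$$

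where $|m|$ is the total variation measure for the norm $|\cdot|$. The subspace $\mathcal W(\mathcal X)$ consists of the $f\in L^1(\mathcal X)^d$ with $\operatorname{div}f\in L^1(\mathcal X)$, identified with the measures $f\,dx$. We write $\langle\eta,m\rangle=\int_{\mathcal X}\eta\cdot dm$.

**Definition 2.3 (Kernels).** Let $\mathcal H$ be a real Hilbert space. A *kernel* is a continuous map $\phi:\overline{\mathcal X}\to\mathcal H^d$ that vanishes on $\partial\mathcal X$. It defines

$$\Phi m=\sum_{i=1}^d\int_{\mathcal X}\phi_i\,dm_i,\qquad \Phi^*p=\big(\langle p,\phi_i\rangle_{\mathcal H}\big)_{i\le d}\in C_0(\mathcal X)^d.$$

The extension of $\phi$ by zero is bounded and uniformly continuous on $\mathbb R^d$. It therefore has a concave nondecreasing modulus of continuity $\omega_\phi$, with $\omega_\phi(0+)=0$.

We call $\phi$ a *$C^{1,1}$ kernel* if it agrees on $\overline{\mathcal X}$ with a bounded map on $\mathbb R^d$ whose derivative is bounded and Lipschitz. The infimum of the $C^{1,1}$ norms of such maps is denoted $\|\phi\|_{1,1}$. The same notation applies to vector fields. The extension by zero is not required to be differentiable.

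The setting of [12] is $d=2$ with the $\ell^1$ norm and a convolution kernel in $L^2$ such that $\Phi^*$ takes values in $C_0(\mathcal X)^2$. Since translations are continuous in $L^2$, it is covered by Definition 2.3.

For $\lambda>0$, the functional $T_\lambda$ has a minimizer. Indeed, a minimizing sequence is bounded in $\mathcal V(\mathcal X)$, total variations are weak-* lower semicontinuous, and $\Phi$ is weak-*-to-weak continuous. We write $T^\star=\min T_\lambda$.

**Definition 2.4 (Exterior ball condition).** The set $\mathcal X$ satisfies the *uniform exterior ball condition* if there is $R>0$ such that each point of $\partial\mathcal X$ lies on the boundary of a ball of radius $R$ disjoint from $\mathcal X$. Convex sets and $C^{1,1}$ domains have this property.

**Definition 2.5 (Band-limited mollifier).** Fix a nonzero real radial $\chi\in C_c^\infty(B(0,1/2))$ and put $\rho=|\widehat\chi|^2/\|\chi\|_{L^2}^2$, where $\widehat\chi(\xi)=\int\chi(x)e^{-2\pi i\xi\cdot x}dx$. Then $\rho$ is a radial Schwartz probability density, and $\widehat\rho$ is supported in $B(0,1)$. For $N\ge1$ set

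$$L=2\operatorname{diam}\mathcal X,\qquad h=L/N,\qquad \rho_h(x)=h^{-d}\rho(x/h).$$

By Poisson summation,

$$\rho_h^\sharp(x):=\sum_{j\in\mathbb Z^d}\rho_h(x+Lj)=L^{-d}\sum_{|j|_2<N}\widehat\rho(j/N)\,e^{2\pi i j\cdot x/L}.$$

## 3. The Spaces $\mathcal W_N$: Definition and Analysis

The main part of $\mathcal W_N(\mathcal X)$ consists of trigonometric polynomials. These cannot describe flux leaving through a very small piece of boundary, such as a puncture. We therefore add some fields with a pole on $\partial\mathcal X$.

**Lemma 3.1 (Exit fields).** *For $k\in\partial\mathcal X$ and $x\in\mathcal X$, let*

$$c_k(x)=\sum_{j\in\mathbb Z^d}c(x-k+Lj),\qquad\text{where }\ c(x)=-x\int_1^\infty\rho_h(tx)\,t^{d-1}dt.$$

*Then $c_k\in\mathcal W(\mathcal X)$, $\operatorname{div}c_k=\rho_h^\sharp(\cdot-k)$ in $\mathcal X$, and $\int_{\mathcal X}|c_k|\le Ch$.*

*Proof.* The substitution $z=tx$ gives $\int_{\mathbb R^d}|c|=\int|z|\rho_h(z)\,dz\le Ch$. For a test function $\psi$, it also gives

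$$-\int c\cdot\nabla\psi=\int\rho_h(z)\int_0^1z\cdot\nabla\psi(sz)\,ds\,dz=\int\rho_h\psi-\psi(0).$$

Thus $\operatorname{div}c=\rho_h-\delta_0$. The sets $\mathcal X+Lj$ are pairwise disjoint, which gives the $L^1$ bound. None of the points $k+Lj$ belongs to $\mathcal X$, which gives the divergence. ∎

**Definition 3.2.** Let $\mathcal P_N(\mathcal X)$ be the space of restrictions to $\mathcal X$ of real $L$-periodic trigonometric vector fields with frequencies $j/L$, $|j|_2<N$. Choose one point of $\partial\mathcal X$ in each cube $hj+[0,h)^d$ that meets $\partial\mathcal X$, and call these points $k_1,\dots,k_J$. We set

$$\mathcal W_N(\mathcal X)=\mathcal P_N(\mathcal X)+\operatorname{span}\{c_{k_1},\dots,c_{k_J}\}\subset\mathcal W(\mathcal X).$$

Its dimension is at most $d(2N)^d+(N/2+2)^d$.

The next proposition says that testing a continuous field against these spaces almost determines its dual norm.

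**Proposition 3.3.** *Let $\eta\in C_0(\mathcal X)^d$.*

*(i) Let $\omega$ be a concave nondecreasing modulus of continuity of the extension of $\eta$ by zero. If $\langle\eta,f\rangle\le\|f\|_{\mathcal V}$ for all $f\in\mathcal W_N(\mathcal X)$, then*

$$\langle\eta,m\rangle\le\big(1+C(1+\|\eta\|_\infty)\,\omega(1/N)\big)\|m\|_{\mathcal V}\qquad\forall m\in\mathcal V(\mathcal X).$$

*(ii) Assume that $\mathcal X$ satisfies the uniform exterior ball condition and that $M=\|\eta\|_{1,1}<\infty$. If $\langle\eta,f\rangle\le\|f\|_{\mathcal V}$ for all $f\in\mathcal P_N(\mathcal X)$, then*

$$\langle\eta,m\rangle\le\big(1+C(1+M)^2N^{-2}\big)\|m\|_{\mathcal V}\qquad\forall m\in\mathcal V(\mathcal X).$$

The proof is in Appendix A.

## 4. Quantitative Relaxation of the CROC Functional

Fix $y\in\mathcal H$ and $\lambda>0$, and put $K=\|y\|_{\mathcal H}/\lambda$. We first reduce the comparison of minima to an estimate on the discrete certificate. This is a standard duality argument; compare [1, 6].

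**Lemma 4.1.** *Let $E\subset\mathcal W(\mathcal X)$ be a finite-dimensional subspace with a norm $\|\cdot\|_E\ge\|\cdot\|_{\mathcal V}$. Let $f$ minimize*

$$D_E(g)=\tfrac12\|y-\Phi g\|^2+\lambda\|g\|_E$$

*over $E$, and set $\eta=\lambda^{-1}\Phi^*(y-\Phi f)$. Then $\|y-\Phi f\|\le\|y\|$, and $\langle\eta,g\rangle\le\|g\|_E$ for all $g\in E$.*

*If moreover $\langle\eta,m\rangle\le(1+\varepsilon)\|m\|_{\mathcal V}$ on $\mathcal V(\mathcal X)$ for some $\varepsilon\ge0$, then every minimizer $\overline m$ of $T_\lambda$ satisfies*

$$T^\star\le D_E(f)\le(1+\varepsilon)T^\star-\tfrac12\|\Phi(f-\overline m)\|^2.\tag{2}$$

*Proof.* The first bound follows from $D_E(f)\le D_E(0)$. Comparing $f$ with $f+sg$, using the triangle inequality and letting $s\downarrow0$ gives $\langle\eta,g\rangle\le\|g\|_E$. Comparing $f$ with $(1+s)f$ gives $\langle\eta,f\rangle=\|f\|_E$. Expanding the square, we obtain

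$$T_\lambda(\overline m)=D_E(f)+\tfrac12\|\Phi(\overline m-f)\|^2+\lambda\big(\|\overline m\|_{\mathcal V}-\langle\eta,\overline m\rangle\big).$$

The last term is at least $-\varepsilon\lambda\|\overline m\|_{\mathcal V}\ge-\varepsilon T^\star$. Finally, $T^\star\le T_\lambda(f)\le D_E(f)$. ∎

**Theorem 4.2 (Rates for the equality of infima).** *Let $\phi$ be a kernel in the sense of Definition 2.3, and let $N\ge1$.*

*(i) On every bounded open set $\mathcal X$,*

$$T^\star\le\min_{\mathcal W_N(\mathcal X)}D_\lambda\le(1+\varepsilon_N)T^\star,\qquad\varepsilon_N=CK(1+K\|\phi\|_\infty)\,\omega_\phi(1/N).$$

*In particular, $\inf_{\mathcal W(\mathcal X)}D_\lambda=T^\star$.*

*(ii) If $\mathcal X$ satisfies the uniform exterior ball condition and $\phi$ is a $C^{1,1}$ kernel, then*

$$T^\star\le\min_{\mathcal W_N(\mathcal X)}D_\lambda\le\min_{\mathcal P_N(\mathcal X)}D_\lambda\le(1+\varepsilon_N)T^\star,\qquad\varepsilon_N=C\,\frac{(1+K\|\phi\|_{1,1})^2}{N^2}.$$

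*Proof.* Use Lemma 4.1 with the norm $\|\cdot\|_{\mathcal V}$, taking $E=\mathcal W_N(\mathcal X)$ in case (i) and $E=\mathcal P_N(\mathcal X)$ in case (ii). The certificate is $\eta=\Phi^*p$ with $\|p\|\le K$. Hence $\|\eta\|_\infty\le CK\|\phi\|_\infty$, and $\eta$ has modulus $CK\omega_\phi$. In case (ii), $\|\eta\|_{1,1}\le CK\|\phi\|_{1,1}$. Proposition 3.3 supplies the remaining hypothesis of the lemma with $\varepsilon=\varepsilon_N$, and (2) concludes. ∎

We also obtain a quantitative counterpart of [12, Proposition 4.4].

**Corollary 4.3.** *Let $f_N$ minimize $D_\lambda$ over $\mathcal W_N(\mathcal X)$ in case (i), or over $\mathcal P_N(\mathcal X)$ in case (ii). For every minimizer $\overline m$ of $T_\lambda$,*

$$\|\Phi f_N-\Phi\overline m\|\le\sqrt{2\varepsilon_NT^\star},\qquad\lambda\,\big|\|f_N\|_{\mathcal V}-\|\overline m\|_{\mathcal V}\big|\le\varepsilon_NT^\star+\|y\|\sqrt{2\varepsilon_NT^\star}.$$

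*The sequence $(f_N)$ is bounded in $\mathcal V(\mathcal X)$, and each of its weak-\* cluster points minimizes $T_\lambda$.*

*Proof.* The first estimate is contained in (2). Both residuals have norm at most $\|y\|$, so the two data terms differ by at most $\|y\|\,\|\Phi(f_N-\overline m)\|$. This gives the second estimate. The last assertion follows from $T_\lambda(f_N)\to T^\star$ and lower semicontinuity. ∎

In terms of the number $n$ of unknowns, Theorem 4.2(ii) gives an error $O(n^{-2/d})$, uniformly for bounded data. No linear discretization does better in the worst case, even if it contains singular measures and is adapted to the kernel.

**Theorem 4.4 (Optimality of the order $n^{-2/d}$).** *For every bounded open set $\mathcal X$, every norm and every $\lambda>0$, there exist*

- *a kernel $\phi\in C_c^\infty(\mathcal X;\mathcal H^d)$ with $\mathcal H=\mathbb R^{d+3}$,*
- *a bounded continuous family of data $(y_t)_{t\in B(0,r)}$,*
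- *a constant $c>0$,*

*with the following property. Let $T^t_\lambda$ denote the functional with datum $y_t$. For every $n\ge1$ and every linear subspace $E\subset\mathcal V(\mathcal X)$ of dimension at most $n$,*

$$\inf_ET^t_\lambda-\min_{\mathcal V(\mathcal X)}T^t_\lambda\ge c\,n^{-2/d}\tag{3}$$

*for all $t$ in a set of at least half the measure of $B(0,r)$.*

The proof is in Appendix B.

**Remark 4.5.** Fix any sequence of subspaces $E_n$ with $\dim E_n\le n$. By the reverse Fatou lemma, for a set of parameters $t$ of at least half the measure of $B(0,r)$, inequality (3) holds for infinitely many $n$. So the order is also sharp for individual data.

**Remark 4.6.** In the example of Appendix B, the divergence of every minimizer is a nonzero measure carried by two points. The infimum of $D_\lambda$ over $\mathcal W(\mathcal X)$ is then not attained.

## 5. A Pixel Scheme of Optimal Order

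In this section $\mathcal X=(0,1)^d$, the norm $|\cdot|$ is the $\ell^1$ norm, and $h=1/N$. Divide $\mathcal X$ into $N^d$ pixels $P$.

To each face $F$ of the grid normal to $e_i$, including the boundary faces, we attach a field $f_F$ parallel to $e_i$. It equals $e_i$ on $F$, decreases linearly in $x_i$ to zero across each adjacent pixel, and vanishes elsewhere. These fields span the lowest-order Raviart–Thomas space $\mathcal R_N\subset\mathcal W(\mathcal X)$ [10], of dimension $dN^{d-1}(N+1)$. Related staggered discretizations of line energies appear in [2].

For $f=\sum_Fw_Ff_F$, the divergence is constant on each pixel and is the usual finite difference of the $w_F$. Put $\alpha_F=1$ for interior faces and $\alpha_F=1/2$ for boundary faces. Define

$$\|f\|_N=h^d\sum_F\alpha_F|w_F|+h^d\sum_P|(\operatorname{div}f)_P|,\qquad D_{\lambda,N}(f)=\tfrac12\|y-\Phi f\|^2+\lambda\|f\|_N.$$

Since $\int|f_F|=\alpha_Fh^d$, we have $\|f\|_N\ge\|f\|_{\mathcal V}$.

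This functional has the same form as the discrete functional of [12, Section 5]. It differs in that the unknowns sit on faces, the boundary fluxes are free, and the sums carry quadrature weights.

**Theorem 5.1.** *In this setting, for every $C^{1,1}$ kernel,*

$$T^\star\le\min_{\mathcal R_N}D_{\lambda,N}\le\big(1+CK\|\phi\|_{1,1}N^{-2}\big)T^\star.$$

The proof is in Appendix C. Although the fields are piecewise constant in all but one variable, the order is two. The reason is that the first-order consistency error is a gradient, which the divergence term absorbs.

## Conclusion

For kernels vanishing on the boundary, the equality of infima of [12] holds with an explicit rate on every bounded open set. For $C^{1,1}$ kernels on domains with uniform exterior balls, the best worst-case error achievable with $n$ linear degrees of freedom has order exactly $n^{-2/d}$.

For smooth kernels on an arbitrary bounded open set, our results place this order between $n^{-2/d}$ and $n^{-1/d}$, and the exact value remains open. We have not treated kernels that do not vanish on $\partial\mathcal X$, or the nonconvex scalar-image model of [12].

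## A. Proof of Proposition 3.3

We begin with a sufficient condition for a bound on the dual norm. It is the easy half of a duality of Kantorovich–Rubinstein type; see [3] for related results on Lipschitz domains.

**Lemma A.1.** *Let $\eta\in C_0(\mathcal X)^d$ and $\beta\ge1$. Suppose that $u$ is Lipschitz on $\mathbb R^d$, vanishes outside $\mathcal X$, and satisfies $|u|\le\beta$ and $|\nabla u-\eta|_*\le\beta$ a.e. in $\mathcal X$. Then $\langle\eta,m\rangle\le\beta\|m\|_{\mathcal V}$ for all $m\in\mathcal V(\mathcal X)$.*

*Proof.* Choose $\psi\in C_c^\infty(\mathcal X)$ with $0\le\psi\le1$ and $\psi=1$ on the compact set $\{|\eta|_*\ge1\}$. For $\tau>0$ put

$$u^\tau=\operatorname{sign}(u)(|u|-\tau)_+,\qquad v=\psi u+(1-\psi)u^\tau.$$

Then $v$ is Lipschitz with compact support in $\mathcal X$, and $|v|\le\beta$. Almost everywhere,

$$\nabla v=s\nabla u+(u-u^\tau)\nabla\psi,\qquad s=\psi+(1-\psi)\mathbf 1_{\{|u|>\tau\}}\in[0,1].$$

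Since $s=1$ wherever $|\eta|_*\ge1$,

$$|\nabla v-\eta|_*\le s|\nabla u-\eta|_*+(1-s)|\eta|_*+\tau|\nabla\psi|_*\le\beta+\tau\sup|\nabla\psi|_*.$$

The extension of $\eta$ by zero is uniformly continuous. Mollifying $v$ therefore gives $\tilde v\in C_c^\infty(\mathcal X)$ with $|\tilde v|\le\beta$ and $|\nabla\tilde v-\eta|_*\le\beta+\tau(1+\sup|\nabla\psi|_*)$ everywhere. Now write

$$\langle\eta,m\rangle=\langle\eta-\nabla\tilde v,m\rangle-\int\tilde v\,d(\operatorname{div}m)$$

and let $\tau\to0$. ∎

It remains to construct such a potential $u$. Let $\mathcal X^\sharp=\mathcal X+L\mathbb Z^d$. For a function $q$ on $\mathcal X$, let $q^\sharp$ be its $L$-periodic extension, set to zero outside $\mathcal X^\sharp$. Let $Z$ be a random vector with density $\rho_h$, so that $\mathbb E|Z|_2^j\le Ch^j$ for $j=1,2,3$.

**Step 1: A smooth potential.** Let $E=\mathcal W_N(\mathcal X)$ in case (i) and $E=\mathcal P_N(\mathcal X)$ in case (ii). The map $f\mapsto(f,\operatorname{div}f)$ embeds $E$ isometrically in $L^1(\mathcal X)^d\times L^1(\mathcal X)$. By the Hahn–Banach theorem, there are measurable $z$ and $v$ with $|z|_*\le1$, $|v|\le1$ and

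$$\int_{\mathcal X}\eta\cdot f=\int_{\mathcal X}z\cdot f-\int_{\mathcal X}v\operatorname{div}f\qquad\forall f\in E.\tag{4}$$

Define

$$U=\rho_h*v^\sharp,\qquad\eta_h=\rho_h*\eta^\sharp,\qquad w=\rho_h*\mathbf 1_{\mathcal X^\sharp}.$$

For $x,e\in\mathbb R^d$, the field $\rho_h^\sharp(x-\cdot)e$ belongs to $\mathcal P_N(\mathcal X)$. Inserting it in (4) gives $\eta_h=\rho_h*z^\sharp+\nabla U$. Hence, on all of $\mathbb R^d$,

$$|U|\le w\le1,\qquad|\nabla U-\eta_h|_*\le w.\tag{5}$$

For any Lipschitz function $\theta$ we shall use the identity

$$\nabla(\theta U)-\eta=\theta(\nabla U-\eta_h)+\theta(\eta_h-\eta)-(1-\theta)\eta+U\nabla\theta.\tag{6}$$

**Step 2: Proof of (i).** Concavity gives $\omega(st)\le(1+s)\omega(t)$. The field $\eta^\sharp$ has modulus $2\omega$, so Jensen's inequality gives $|\eta_h-\eta^\sharp|_*\le C\omega(h)$.

Take $f=c_{k_j}$ in (4). By Lemma 3.1,

$$|U(k_j)|=\Big|\int_{\mathcal X}(z-\eta)\cdot c_{k_j}\Big|\le C(1+\|\eta\|_\infty)h.$$

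By (5), $U$ is Lipschitz with constant $C(1+\|\eta\|_\infty)$. Every point of $\partial\mathcal X$ is within distance $\sqrt d\,h$ of some $k_j$. Consequently

$$|U|\le\kappa h\ \text{ on }\partial\mathcal X,\qquad\kappa=C(1+\|\eta\|_\infty)\ge1.$$

Let $r(x)=\min_{k\notin\mathcal X}|x-k|$. Then $|\nabla r|_*\le1$ a.e., and $|\eta|_*\le C\omega(r)$. Integrating (5) along a shortest segment from $x\in\mathcal X$ to $\partial\mathcal X$ yields

$$|U(x)|\le\kappa h+r+Cr\big(\omega(r)+\omega(h)\big),\qquad r=r(x).$$

Choose $\theta=r/(r+\kappa h)$. It vanishes outside $\mathcal X$ and satisfies $|\nabla\theta|_*\le(1-\theta)/(r+\kappa h)$. By (5) and (6), almost everywhere in $\mathcal X$,

$$|\nabla(\theta U)-\eta|_*\le\theta+(1-\theta)+C\omega(h)+C(1-\theta)\omega(r).$$

Finally,

$$(1-\theta)\omega(r)=\frac{\kappa h\,\omega(r)}{r+\kappa h}\le\omega(\kappa h)\le(1+\kappa)\omega(h).$$

Since $|\theta U|\le1$ and $\omega(h)\le(1+L)\omega(1/N)$, Lemma A.1 proves (i).

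**Step 3: A boundary profile.** We turn to (ii). Put

$$a(t)=\frac{h^3}{(t+h)^2},\qquad t\ge0.$$

Using the first moment of $Z$ when $t\le h$ and the third when $t\ge h$, we get

$$\mathbb E\big[|Z|_2\mathbf 1_{\{|Z|_2\ge t\}}\big]\le Ca(t).\tag{7}$$

Since $\rho$ is radial, the law of $\xi=n\cdot Z$ is the same for all Euclidean unit vectors $n$. For $t\ge0$ define

$$G(t)=\mathbb E(t+\xi)_+,\qquad g(t)=G'(t)=\mathbb P(t+\xi>0),\qquad\Theta(t)=\frac t{G(t)}.$$

Differentiating $\Theta G=t$ gives the identity that will cancel the first-order terms:

$$\Theta g+\Theta'G=1.\tag{8}$$

We have $G(t)\ge\max\{t,G(0)\}$, and $G(0)$ is a positive multiple of $h$. Thus $G(t)\ge(t+h)/C$. By the symmetry of $\xi$ and (7),

$$G-tg=\mathbb E[\xi\mathbf 1_{\{\xi\ge t\}}]\in[0,Ca(t)].$$

Since $\Theta'G=1-\Theta g=(G-tg)/G$ and $g\le1$, it follows that

$$0\le\Theta\le\min\Big\{1,\frac{Ct}{t+h}\Big\},\qquad1-\Theta\le\frac{Ca(t)}{t+h},\qquad0\le\Theta'\le\frac{Ca(t)}{(t+h)^2}.\tag{9}$$

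**Step 4: Three pointwise estimates.** Let $\delta$ be the Euclidean distance to $\mathbb R^d\setminus\mathcal X$. Fix $x\in\mathcal X$ at which $\delta$ is differentiable, and write $\delta=\delta(x)$. Let $k$ be a nearest boundary point, and put

$$n=\nabla\delta(x)=\frac{x-k}{\delta},\qquad\nu=|n|_*,\qquad Y=\delta n+Z.$$

Then $x+Z=k+Y$ and $\mathbb E|Y|_2^2\le C(\delta+h)^2$.

We may assume $R\le L/4$. The exterior ball at $k$ is disjoint from $B(x,\delta)$ and touches it at $k$, so it is $B=B(k-Rn,R)$. By the choice of $L$, it is disjoint from $\mathcal X^\sharp$. Observe that

$$k+\zeta\notin B\iff n\cdot\zeta\ge-\frac{|\zeta|_2^2}{2R}.\tag{10}$$

The field $\eta^\sharp$ is $CM$-Lipschitz on $\mathbb R^d$ and vanishes at $k$ and on $B$. We claim that

$$|\eta_h(x)-\eta(x)|_*\le CM\big(h^2+a(\delta)\big),\tag{11}$$

$$w(x)\le g(\delta)+Ca(\delta),\tag{12}$$

$$\nu|U(x)|\le G(\delta)+C(1+M)(\delta+h)^2.\tag{13}$$

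*Proof of (11).* Let $\hat\eta$ be an extension of $\eta$ with $C^{1,1}$ norm at most $2M$. Since $\mathbb EZ=0$, Taylor's formula gives $|\mathbb E\hat\eta(x+Z)-\eta(x)|_*\le CMh^2$. The difference $(\eta^\sharp-\hat\eta)(x+Z)$ vanishes when $|Z|_2<\delta$ and is always bounded by $CM|Z|_2$. Now apply (7).

*Proof of (12).* By (10),

$$w(x)\le\mathbb P(k+Y\notin B)\le g(\delta)+\mathbb P(Y\in S),\qquad S=\Big\{\zeta:-\frac{|\zeta|_2^2}{2R}\le n\cdot\zeta\le0\Big\}.$$

For $\zeta\in S$ we have $|\zeta-\delta n|_2^2\ge|\zeta|_2^2+\delta^2$. The decay of $\rho$ then gives

$$\rho_h(\zeta-\delta n)\le Ch^{-d}(1+\delta/h)^{-2}(1+|\zeta|_2/h)^{-d-2}.$$

The volume of $S\cap B(0,s)$ is at most $Cs^{d+1}$. Summing over the dyadic radii $s=2^jh$, $j\ge0$, we obtain $\mathbb P(Y\in S)\le Ch(1+\delta/h)^{-2}=Ca(\delta)$.

*Proof of (13).* Choose $e$ with $|e|=1$ and $n\cdot e=\nu$. By equivalence of norms, there is $\ell>0$, depending only on $R$ and the norm, such that $\ell|e|_2^2/R\le\nu/2$. For $\zeta\in\mathbb R^d$ let

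$$I(\zeta)=\{t\in[0,\ell]:k+\zeta-te\notin B\}.$$

If $t\in I(\zeta)$, then (10) gives

$$t\nu\le n\cdot\zeta+\frac{|\zeta|_2^2+t^2|e|_2^2}{R}\le n\cdot\zeta+\frac{|\zeta|_2^2}R+\frac{t\nu}2.\tag{14}$$

It follows that $t\le C|\zeta|_2$. Indeed, this comes from (14) when $|\zeta|_2\le R$, and from $t\le\ell$ otherwise. Inserting this bound in the first inequality of (14), we find

$$I(\zeta)\subset[0,C|\zeta|_2],\qquad\nu\,\mathcal L^1(I(\zeta))\le(n\cdot\zeta)_++C|\zeta|_2^2.$$

Fubini's theorem, and Markov's inequality for the last line, now give

$$\nu\int_0^\ell w(x-te)\,dt\le\nu\,\mathbb E\,\mathcal L^1(I(Y))\le G(\delta)+C\,\mathbb E|Y|_2^2,$$

$$\int_0^\ell|\eta_h(x-te)|_*\,dt\le\mathbb E\int_{I(Y)}CM\big(|Y|_2+t\big)\,dt\le CM\,\mathbb E|Y|_2^2,$$

$$w(x-\ell e)\le\mathbb P\big(\ell\le C|Y|_2\big)\le C\,\mathbb E|Y|_2^2.$$

On the other hand, (5) implies

$$|U(x)|\le w(x-\ell e)+\int_0^\ell\big(w+|\eta_h|_*\big)(x-te)\,dt.$$

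These four inequalities prove (13).

**Step 5: Cancellation of the first-order terms.** Put $u_1=\Theta(\delta)U$. This function is Lipschitz, vanishes outside $\mathcal X$, and satisfies $|u_1|\le1$. We use (6) with $\theta=\Theta(\delta)$, together with (5), (11)–(13) and $|\eta|_*\le CM\delta$. Almost everywhere in $\mathcal X$,

$$|\nabla u_1-\eta|_*\le\Theta(g+Ca)+CM(h^2+a)+CM\delta(1-\Theta)+\Theta'\big(G+C(1+M)(\delta+h)^2\big),$$

where all profiles are evaluated at $\delta$. By (8) and (9), this becomes

$$|\nabla u_1-\eta|_*\le1+CMh^2+A\,a(\delta),\qquad A=C(1+M).\tag{15}$$

From (13), (9) and $\Theta G=\delta$ we also get

$$\nu|u_1|\le\delta+C(1+M)\,\delta(\delta+h).\tag{16}$$

**Step 6: Removal of the boundary layer.** If $Ah>1$, then $Aa(\delta)\le Ah\le A^2h^2$, and (ii) follows from (15) and Lemma A.1.

Otherwise, define

$$b(t)=\frac{Ah^2}{t+h}\in[0,1],\qquad u=(1-b(\delta))\,u_1.$$

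The function $b$ satisfies

$$b(t)-t|b'(t)|=A\,a(t),\qquad t\,b(t)\le Ah^2,\qquad t(t+h)|b'(t)|\le Ah^2.$$

We have $\nabla u-\eta=(1-b)(\nabla u_1-\eta)-b\eta-b'u_1n$. Therefore (15) and (16) give, almost everywhere in $\mathcal X$,

$$\begin{aligned}|\nabla u-\eta|_*&\le1-b+CMh^2+Aa+CM\delta b+\delta|b'|+C(1+M)\delta(\delta+h)|b'|\\&\le1+C(1+M)^2h^2.\end{aligned}$$

Since $|u|\le1$ and $h=L/N$, Lemma A.1 proves (ii). ∎

## B. Proof of Theorem 4.4

We construct data whose minimizer is a segment with an arbitrary small translation. We then count disjoint bumps, as in the theory of $n$-widths [9].

**Step 1: The kernel and the data.** Choose $B(x_0,8r)\subset\mathcal X$ and put $x_\pm=x_0\pm4re_1$. Take cutoffs with values in $[0,1]$:

- $\chi_1\in C_c^\infty(\mathcal X)$, equal to $1$ on $B(x_0,5r)$;
- $\chi_0\in C_c^\infty(B(0,3r))$, equal to $1$ on $B(0,r)$.

Choose $e^*$ with $|e^*|_*=1$ and $e^*\cdot e_1=|e_1|$. For $t\in B(0,r)$ set

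$$q_t(x)=\chi_0(x)\Big(1-\frac{|x-t|_2^2}{16r^2}\Big),\qquad u_t=q_t(\cdot-x_+)-q_t(\cdot-x_-),\qquad\eta_t=\chi_1e^*+\nabla u_t.$$

The two terms of $u_t$ have disjoint supports, $|u_t|\le1$, and $u_t(x_\pm+t)=\pm1$.

Let $\psi_0=\chi_1e^*$. Let $\psi_1,\dots,\psi_{d+2}$ be the fields $\nabla[q(\cdot-x_+)-q(\cdot-x_-)]$, where $q$ runs through $\chi_0,\ \chi_0x_1,\dots,\chi_0x_d,\ \chi_0|x|_2^2$. Define

$$\Phi m=(\langle\psi_j,m\rangle)_{0\le j\le d+2}\in\mathbb R^{d+3}.$$

Its kernel is smooth and compactly supported in $\mathcal X$. Both $\nabla u_t$ and $\eta_t$ are linear combinations of the $\psi_j$, with coefficients that are polynomials in $t$. In particular, $\eta_t=\Phi^*p_t$ with $p_t$ bounded and continuous.

Let $m_t$ be the vector measure of the oriented segment from $x_-+t$ to $x_++t$, and put $y_t=\Phi m_t+\lambda p_t$. Then

$$\langle\nabla u_t,m_t\rangle=2,\qquad\langle\eta_t,m_t\rangle=8r|e_1|+2=\|m_t\|_{\mathcal V}.$$

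For any $m\in\mathcal V(\mathcal X)$ we have $\langle\eta_t,m\rangle\le|m|(\mathcal X)+\int|u_t|\,d|\operatorname{div}m|$. Expanding the square therefore gives

$$T^t_\lambda(m)-T^t_\lambda(m_t)\ge\tfrac12\|\Phi(m-m_t)\|^2+\lambda\int_{\mathcal X}(1-|u_t|)\,d|\operatorname{div}m|.\tag{17}$$

In particular, $m_t$ is a minimizer. Any other minimizer $m$ has $\langle\nabla u_t,m\rangle=2$, and its divergence is carried by $\{x_\pm+t\}$. This proves Remark 4.6.

**Step 2: Near-minimizers are localized.** For $0<s\le r$ let $A_t=B(x_-+t,s)\cup B(x_++t,s)$. Outside $A_t$ we have $1-|u_t|\ge s^2/(16r^2)$.

Suppose that $T^t_\lambda(m)-T^t_\lambda(m_t)<c_0s^2$, and write $\sigma=\operatorname{div}m$. By (17),

$$|\sigma|(\mathcal X\setminus A_t)\le\frac{16r^2c_0}{\lambda},\qquad|\langle\nabla u_t,m\rangle-2|\le C_1\|\Phi(m-m_t)\|\le C_1r\sqrt{2c_0},$$

where $C_1$ does not depend on $t$ or $s$. Fix $c_0>0$ so small that these two bounds are at most $1/3$ and $1$, respectively. Then $|\sigma|(\mathcal X)\ge|\langle\nabla u_t,m\rangle|\ge1$, and hence

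$$|\sigma|(A_t)-|\sigma|(\mathcal X\setminus A_t)\ge\tfrac13.\tag{18}$$

**Step 3: Counting.** Let $\mathcal G$ be the open set of $t\in B(0,r)$ such that $\inf_ET^t_\lambda-T^t_\lambda(m_t)<c_0s^2$. Let $t_1,\dots,t_J\in\mathcal G$ have mutual distances at least $2s$. The sets $A_{t_j}$ are then disjoint. By Step 2, there are $\sigma_j\in\operatorname{div}E$ satisfying (18) with $t=t_j$. For real numbers $\alpha_j$,

$$\Big|\sum_j\alpha_j\sigma_j\Big|(\mathcal X)\ge\sum_j|\alpha_j|\Big(|\sigma_j|(A_{t_j})-|\sigma_j|(\mathcal X\setminus A_{t_j})\Big)\ge\frac13\sum_j|\alpha_j|.$$

The $\sigma_j$ are thus linearly independent, so $J\le n$.

Taking a maximal such family shows that $\mathcal G$ is covered by $n$ balls of radius $2s$. With $s=\frac r2(2n)^{-1/d}$, the measure of $\mathcal G$ is at most half that of $B(0,r)$. Outside $\mathcal G$, inequality (3) holds with $c=c_0r^2\,2^{-2-2/d}$. ∎

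## C. Proof of Theorem 5.1

Let $\eta$ be the certificate given by Lemma 4.1 for $E=\mathcal R_N$ with the norm $\|\cdot\|_N$. Put $M=\|\eta\|_{1,1}\le CK\|\phi\|_{1,1}$. By Lemmas 4.1 and A.1, it suffices to find a potential with $\beta=1+CMh^2$. Here $|\cdot|_*$ is the $\ell^\infty$ norm. We use commuting interpolation operators, as in the superconvergence theory of rectangular mixed elements [5].

**Step 1: One-dimensional operators.** Let $t_0=0$, $t_j=(j-\frac12)h$ for $1\le j\le N$, and $t_{N+1}=1$. For $q\in C([0,1])$ define two functions.

- $\mathsf Aq$ is continuous and affine between consecutive nodes. It equals $q$ at $0$ and $1$. At $t_j$, $1\le j\le N$, it equals the mean of $q$ over $((j-1)h,jh)$.
- $\mathsf Bq$ is constant on each $(t_j,t_{j+1})$, $0\le j\le N$. There it equals the mean of $q$ over $[0,1]$ with weight $(1-|t-jh|/h)_+$.

Both operators are positive and preserve constants, so they are contractions for the supremum norm. Integration by parts gives $(\mathsf Aq)'=\mathsf B(q')$. Moreover, $\mathsf A$ preserves affine functions, and $\mathsf Aq(t)$ involves only values of $q$ within distance $3h/2$ of $t$. Hence

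$$\|q-\mathsf Aq\|_\infty\le2h^2\operatorname{Lip}(q').\tag{19}$$

We write $\mathsf A_i,\mathsf B_i$ for these operators acting in the variable $x_i$, and put $\mathsf Q_i=\mathsf B_i\prod_{l\ne i}\mathsf A_l$.

**Step 2: The discrete potential.** By the Hahn–Banach theorem, there are $z_F,v_P\in[-1,1]$ such that

$$\langle\eta,f\rangle=h^d\sum_F\alpha_Fz_Fw_F-h^d\sum_Pv_P(\operatorname{div}f)_P\qquad\forall f=\sum_Fw_Ff_F.$$

Let $F$ be normal to $e_i$. Let $v_F^-$ and $v_F^+$ be the values of $v$ on the pixels before and after $F$ in the direction $e_i$, with the value $0$ for a missing pixel. Taking $f=f_F$ gives

$$\frac{v_F^+-v_F^-}{\alpha_Fh}=\eta_F-z_F,\qquad\eta_F=\frac{\langle\eta,f_F\rangle}{\alpha_Fh^d}.$$

Let $U$ be the piecewise multi-affine function on the grid $\{t_j\}^d$ that equals $v_P$ at the pixel centers and $0$ on $\partial\mathcal X$. Then $|U|\le1$.

On each slab $t_j<x_i<t_{j+1}$, the derivative $\partial_iU$ interpolates, in the remaining variables, the numbers $\eta_F-z_F$ together with zero boundary values. Since $\eta=0$ on $\partial\mathcal X$, the function $\mathsf Q_i\eta_i$ is the same interpolant of the numbers $\eta_F$. The interpolation weights are nonnegative and sum to one, so

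$$|\partial_iU-\mathsf Q_i\eta_i|\le1\quad\text{a.e.}\tag{20}$$

**Step 3: A gradient corrector.** Let $\Psi_i$ be the primitive of $\eta_i$ in the variable $x_i$ that vanishes at $x_i=0$. Set

$$\psi_i=(I-\mathsf A_i)\Psi_i,\qquad\psi=\sum_i\psi_i.$$

Each $\psi_i$ is Lipschitz. It vanishes for $x_i\in\{0,1\}$ because $\mathsf A$ preserves endpoint values. It vanishes on the other faces of the cube because $\Psi_i$ does.

Apply (19) to $\Psi_i$, and to $\partial_l\Psi_i$ for $l\ne i$. Together with $(\mathsf Aq)'=\mathsf B(q')$, this gives

$$|\psi_i|\le CMh^2,\qquad|\partial_l\psi_i|\le CMh^2\quad(l\ne i),\qquad\partial_i\psi_i=(I-\mathsf B_i)\eta_i.$$

By (19) and a telescoping sum,

$$|\eta_i-\mathsf Q_i\eta_i-\partial_i\psi_i|=\Big|\mathsf B_i\Big(I-\prod_{l\ne i}\mathsf A_l\Big)\eta_i\Big|\le CMh^2.$$

Let $u=U+\psi$, extended by zero outside $\mathcal X$. With (20), we obtain

$$|u|\le1+CMh^2,\qquad\max_i|\partial_iu-\eta_i|\le1+CMh^2\quad\text{a.e. in }\mathcal X.$$

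Lemmas A.1 and 4.1 complete the proof. ∎
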